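# Recycling Reconstructions as Prior Information: The Sharp Noise Threshold of Recursive $n$-$\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressive online robust PCA recovers each foreground by $n$-$\ell_1$ minimization, with its last $J$ outputs as priors. Its measurement bound describes one frame. We ask how many measurements the whole recursion needs when its outputs are noisy. We consider a known background, independent Gaussian matrices, and $s$-sparse foregrounds in $\mathbb R^n$ whose entries stay on for $\ell$ frames. For $\ell\le(n/s)^{1/4}$, the best threshold over all $J$ and all scalar weights is asymptotically
$$m_1=2s\Big(\sqrt{\log(n/s)}-\sqrt{\log\ell}\Big)^2 .$$
With fewer measurements per frame, the error grows exponentially. With $m>m_1$, the optimal noise amplification is $m_1/(m-m_1)$, and at most one past frame is needed to attain it. When $\ell=(n/s)^{o(1)}$, the priors therefore save nothing to leading order. A corresponding lower bound holds for oracle weights and, locally, for every fixed point of the adaptive weights.

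**Index Terms**—Prior information, $n$-$\ell_1$ minimization, error propagation, phase transition, Kac–Rice formula.

## I. Introduction

The CORPCA method of Luong et al. [1] separates a video into a sparse foreground and a low-rank background from a few measurements of each frame. Its foreground step, taken from [2], penalizes weighted $\ell_1$ distances to zero and to $J$ earlier reconstructions. In the bound of [1, Theorem III.1], the sparsity of the frame is replaced by a weighted average of the sparsities of its differences from the priors. For a slowly changing foreground this is a large saving.

**Problem.** Those differences are sparse when the earlier frames were recovered exactly. Under noise, each prior carries the error of an earlier frame. How many measurements keep this feedback loop stable, and how does that number depend on $J$?

**Related Works.** Mota et al. [3] showed that the cost of $\ell_1$-$\ell_1$ minimization is governed by the "bad" entries, those that the prior underestimates. This idea underlies our lower bound. The closest recursive result is [4], which draws a new Gaussian matrix for each frame. Its guarantee is noiseless, and its authors point out that their quality parameters are discontinuous under noise. Time-invariant error bounds are known for modified-CS [5], [6] and for a quadratic penalty on the prediction [7]. They give sufficient conditions of restricted isometry type. The exact noise sensitivity of the lasso for a single frame was found in [8].

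Our proof uses the Gaussian behavior of debiased estimators, studied in [9], [10]. Applying the Kac–Rice formula to a lifted optimality system follows [11], and splitting the law of the lasso by active sets appears in [12].

**Contributions.** We determine the threshold and the noise sensitivity of the recursion, including their constants. The mechanism is the following. An entry is shrunk when it enters the support, so all its later priors underestimate it. The estimate can pass those priors only against the full penalty, however that penalty is divided among them. The entry thus remains bad, and its only relief is the most favorable of $\ell$ Gaussian fluctuations.

To make this rigorous, we bound the density of a debiased error by a multiple of the Gaussian density. The factor is polynomial in the dimension and the inverse noise level. The bound can be multiplied across frames, and it tolerates weights that depend on the solution.

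Sec. II defines the recursion, Sec. III proves the theorem, and Sec. IV applies it to the weights of CORPCA. The density bound is proved in the Appendix.

## II. Problem Formulation and Algorithm

### A. Problem Formulation

The foreground is a deterministic sequence with $x_t=0$ for $t\le0$. At each time $t\ge1$, a set $I_t$ of $k$ entries switches on. Each takes a value $\pm1$, keeps it for $\ell$ frames, and returns to zero. An entry rests at least $J$ frames between pulses, that is, $I_t\cap I_u=\emptyset$ for $0<|t-u|<\ell+J$. The support $S_t$ has size $s=k\ell$ for $t\ge\ell$.

We grant the decoder the exact background. After subtracting it, the decoder sees
$$y_t=\Phi_tx_t+\nu\xi_t,\qquad 1\le t\le T,$$
where all entries of $\Phi_t\in\mathbb R^{m\times n}$ and $\xi_t\in\mathbb R^m$, over all $t$, are independent $\mathcal N(0,1)$. Drawing $\Phi_t$ afresh keeps it independent of the priors, as the bound of [1] requires.

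We let $n\to\infty$ with
$$\frac sn\to0,\quad \frac{\log\ell}{\log(n/s)}\to\alpha,\quad \nu\to0,\quad \log\frac{nT}{\nu}=o(k),\quad k=o(m),\quad m=O\Big(s\log\frac ns\Big).\tag{1}$$
"With high probability" means with probability $1-e^{-\Omega(k)}$. All asymptotic estimates are uniform in $t$, and $\|\cdot\|$ is the Euclidean norm. Put
$$\theta=\sqrt{2\log(n/s)},\qquad \zeta=\sqrt{2\log\ell},\qquad m_c=s(c\theta-\zeta)^2 .$$

### B. Recursive $n$-$\ell_1$ Algorithm

**Prior Information Update.** At time $t$ the priors are $z_0=0$ and $z_j=\hat x_{t-j}$ for $1\le j\le J$, with $\hat x_u=0$ for $u\le0$. The output is any measurably chosen solution of
$$\hat x_t\in\arg\min_x\ \frac12\|\Phi_tx-y_t\|^2+\sum_{j=0}^J\sum_{i=1}^n\omega_{ji}(\hat x_t)\,|x_i-z_{ji}| .\tag{2}$$
Its error is $e_t=\|\hat x_t-x_t\|$.

The functions $\omega_{ji}\ge0$ are chosen before $(\Phi_t,\xi_t)$ is drawn. They may depend on $t$, on the past, and on the true sequence. Constant functions give a convex program. Nonconstant ones describe the fixed points of reweighting.

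**Weights.** We call the weights *$(c,R)$-admissible* if the following holds whenever all earlier errors are below $R$. There is $\Lambda_t>0$, determined by the past, such that for all $i$ and all $x,x'$ within distance $R$ of $x_t$,
$$c\Lambda_t\le\sum_j\omega_{ji}(x)\le\Lambda_t,\qquad \Big\|\Big(\sum_j|\omega_{ji}(x)-\omega_{ji}(x')|\Big)_{i=1}^n\Big\|\le\frac{\Lambda_t}{2n^2R}\|x-x'\| .\tag{3}$$
*Scalar weights* are $\omega_{ji}=\lambda\beta_j$ with $\lambda>0$, $\beta_j\ge0$ and $\sum_j\beta_j=1$. They are $(1,R)$-admissible for every $R$. They include $\ell_1$ minimization ($J=0$) and $\ell_1$-$\ell_1$ minimization ($J=1$, $\beta_0=\beta_1=1/2$).

## III. Performance Guarantees

**Theorem III.1.** *Assume (1) and fix $\delta\in(0,1)$.*

1. *Fix $c\in(\sqrt\alpha,1]$. Let $J\ge1$ be arbitrary, and let $\nu\le R\le\max\{1/2,\sqrt{\delta k/(8J)}\}$. For any $(c,R)$-admissible weights, with high probability, every $t\le T$ satisfies*
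$$\max_{u\le t}e_u^2\ \ge\ \min\Big\{R^2,\ \nu^2\sum_{j=1}^{\lfloor t/\ell\rfloor}\Big(\frac{(1-\delta)m_c}{m}\Big)^{j}\Big\}.\tag{4}$$

2. *Let $\alpha\le1/4$ and $m/m_1\to\gamma\in(1,\infty)$. Set*
$$\sigma_*^2=\frac{(1+\delta)\nu^2}{m-m_1},\qquad \lambda=m(\theta+1)\sigma_* .$$
*Use $\ell_1$-$\ell_1$ minimization if $\alpha>0$, and $\ell_1$ minimization if $\alpha=0$. With high probability,*
$$\max_{t\le T}e_t^2\le\nu^2\Big(\frac{1+\delta\gamma}{\gamma-1}+o(1)\Big).\tag{5}$$

For scalar weights the two parts match. If $m/m_1\to\gamma<1$, the error reaches $R$ within $O(\ell\log(2R/\nu))$ frames. For bounded $\ell$ and $J$, this level can be a constant fraction of $\|x_t\|$. If $\gamma>1$ and $T/\ell\to\infty$, letting $\delta\to0$ shows that the best value of $\max_te_t^2/\nu^2$ tends to $1/(\gamma-1)$.

*Proof.*

### 1) Gaussian Description of a Frame

Write $h=\hat x_t-x_t$, $r=y_t-\Phi_t\hat x_t$ and $a=\Phi_t^{\mathrm T}r$. Condition (2) says that
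$$a_i\in\sum_j\omega_{ji}(\hat x_t)\,\partial|\cdot|(\hat x_{ti}-z_{ji})\quad\text{for all }i.\tag{6}$$
For the analysis only, draw an independent variable $\chi_t$ distributed as the norm of a standard Gaussian vector in $\mathbb R^m$. Define
$$\rho_t^2=\nu^2+e_t^2,\quad \sigma_t=\frac{\rho_t}{\chi_t},\quad \tau_t=\|r\|,\quad b_t=\frac{\Lambda_t\sigma_t}{\tau_t},\quad G_t=\frac h{\sigma_t}+\frac a{\tau_t}.\tag{7}$$
Call frame $t$ *regular* if (3) holds at $t$ and
$$e_t<R,\qquad \Lambda_t/n\le\tau_t\le2\Lambda_t,\qquad \|a\|\le3\sqrt n\,\tau_t,\qquad |\chi_t-\sqrt m|\le\sqrt k .$$

With high probability, for all $t$, the last condition holds and the $m$ singular values of $\Phi_t$ lie in $[\sqrt n/2,3\sqrt n]$. We work on this event, where $\rho_t^2=(1+o(1))m\sigma_t^2$. A frame satisfying (3) and $e_t<R$ has $\|a\|_\infty\le\Lambda_t$, so it is regular as soon as $\tau_t\ge\Lambda_t/n$. In particular, it is regular if some $|a_i|\ge c\Lambda_t$.

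Let $K=(n/\nu)^4=e^{o(k)}$. By Proposition VI.1, the conditional law of $G_t$ given the past, restricted to regular frames, is at most $K$ times the law of $g\sim\mathcal N(0,I_n)$. By successive conditioning, the joint law over at most $\ell$ consecutive regular frames is at most $K^\ell=e^{o(s)}$ times the law of independent copies of $g$.

Put $\eta=\sqrt\theta$ and $w=\lceil\ell/\theta\rceil$. Define $\theta_1$ by $\Pr(|g_1|>\theta_1)=4m/n$. Since $m=O(s\theta^2)$, we have $\theta_1\ge\theta-1$ for large $n$. With high probability, the following statements hold for every $t$ such that frames $1,\dots,t$ are regular.

- **(G1)** At least $2m$ of the $|G_{ti}|$ exceed $\theta_1$, and at most $s$ exceed $\theta$. Both $\sum_i(|G_{ti}|-\theta_1)_+^2$ and $\sum_{i\in S_t}G_{ti}^2$ are $O(s)$.
- **(G2)** If $\hat x_{t-1}$ has at most $6s$ nonzeros, then the sum of $G_{ti}^2$ over its support is $O(s)$, and at most $4s$ indices have $G_{ti}\hat x_{t-1,i}>0$.
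- **(G3)** All but $s/\eta$ indices $i\in S_t$ are *quiet at $t$*, meaning that $|G_{ui}|\le\zeta+\eta$ for all $u\ge1$ in $(t-\ell,t]$.
- **(G4)** If $\alpha>0$ and $t\ge w$, then all but $s/\eta$ indices $i\in S_t$ have $x_{ti}G_{ui}\ge\zeta-\eta$ for some $u\in(t-w,t]$.

Indeed, for Gaussian vectors, (G1) and (G2) fail with probability $e^{-\Omega(k)}$. This follows from binomial tail bounds, Gaussian concentration, and $\mathbb E\sum_i(|g_i|-\theta_1)_+^2\le8m/\theta_1^2$.

In (G3), an index is exceptional with probability at most $\ell e^{-(\zeta+\eta)^2/2}\le e^{-\eta^2/2}$. The same bound holds in (G4), because there $\zeta\asymp\theta$ and
$$w\Pr(g_1\ge\zeta-\eta)=\Omega\big(\theta^{-2}e^{\zeta\eta-\eta^2/2}\big)\ge\eta^2 .$$
In either case, more than $s/\eta$ exceptions occur with probability at most $2^se^{-s\eta/2}\le e^{-s}$. Multiplying by $K$ or $K^\ell$, respectively, and summing over $t\le T$ proves the claim.

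### 2) Lower Bound Derivation

For $i\in S_t$, define the deficit $D_{ti}=1-x_{ti}\hat x_{ti}$, so that $|D_{ti}|=|h_i|$. Suppose by symmetry that $x_{ti}=1$. If $\hat x_{ti}$ exceeds all its priors, then (6) gives $a_i\ge c\Lambda_t$, and (7) gives $D_{ti}\ge cb_t-\sigma_t|G_{ti}|$. Otherwise, $\hat x_{ti}$ is at most one of its priors.

Call $i$ *clean* if all its priors at its entry time $t_0$ have modulus at most $1/2$. For a clean index, induction from $t_0$ over regular frames yields
$$D_{ti}\ge\min\Big\{\frac12,\ \min_{t_0\le u\le t}\big(cb_u-\sigma_u|G_{ui}|\big)\Big\}.\tag{8}$$

Now suppose that $e_u<R$ for all $u\le t$, since otherwise (4) holds. Each reconstruction has at most $4R^2$ entries in error by $1/2$ or more, and none if $R\le1/2$. Thus at most $\delta k/2$ indices of each $I_u$ are unclean, and at most $\delta k/2$ have an error of $1/2$ or more at time $u$. Any remaining index of $I_u$ passes all its priors, so $|a_i|\ge c\Lambda_u$. Hence frames $1,\dots,t$ are regular.

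In frame $u$ we have $\|h/\sigma_u\|^2\le\chi_u^2<2m$. By (G1), some index has both $|G_{ui}|>\theta_1$ and $|h_i|\le\sigma_u$. Therefore
$$b_u/\sigma_u=\Lambda_u/\tau_u\ge|a_i|/\tau_u\ge\theta-2 .$$
For $t\ge\ell$, at least $(1-\delta/2-o(1))s$ indices of $S_t$ are clean and quiet. By (8), each has
$$D_{ti}\ge\min\Big\{\frac12,\ (c\theta-\zeta-\eta-2)\min_{t-\ell<u\le t}\sigma_u\Big\}.$$
The minimum cannot be $1/2$, because that would give $e_t^2>s/8\ge R^2$. Since $c>\sqrt\alpha$, we have $\eta+2=o(c\theta-\zeta)$. Summing the squared deficits gives
$$\rho_t^2\ge\nu^2+q\min_{t-\ell<u\le t}\rho_u^2,\qquad q=\frac{(1-\delta)m_c}{m}.\tag{9}$$

We deduce by induction that $\rho_t^2\ge\nu^2\sum_{j=0}^{\lfloor t/\ell\rfloor}q^j$. This is trivial for $t<\ell$. If the minimum in (9) is attained at $u<t$, use $\lfloor u/\ell\rfloor\ge\lfloor t/\ell\rfloor-1$. If it is attained at $u=t$, then $q<1$ and $\rho_t^2\ge\nu^2/(1-q)$. This proves (4).

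### 3) One Step of $\ell_1$-$\ell_1$ Minimization

Let $0<\alpha\le1/4$. Then $\ell\to\infty$ and $m\asymp s\theta^2$. Take $c=1$, $\Lambda_t=\lambda$ and $R=n$, and put $\rho_*^2=m\sigma_*^2=O(\nu^2)$. We prove by induction that
$$\text{frame }t\text{ is regular},\qquad \sigma_t\le\sigma_*,\qquad \|\hat x_t\|_0\le6s.\tag{10}$$
This gives $\rho_t^2\le(1+o(1))\rho_*^2$, which is (5).

Assume (10) before time $t$. Put $z=\hat x_{t-1}$ and $V=S_t\cup\operatorname{supp}z$, so that $|V|\le7s=o(m)$.

*Regularity.* The set $V$ is determined by the past. So with high probability, $\|\xi_t\|^2\le2m$, and $\xi_t$ is at distance at least $\sqrt m/2$ from the span of the columns of $\Phi_t$ indexed by $V$. Comparing the objective at $\hat x_t$ and at $x_t$ gives
$$\|\hat x_t\|_1\le2\nu^2m/\lambda+2s+\|z\|_1=o(n),$$
so $e_t<R$. If $\hat x_t$ has a nonzero outside $V$, then $|a_i|=\lambda$ there. Otherwise $\tau_t\ge\nu\sqrt m/2\ge\lambda/n$. In both cases frame $t$ is regular.

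*The scalar rule.* Up to a constant, the penalty on entry $i$ is $\lambda$ times the distance to the segment joining $0$ and $z_i$. By (6) and (7), $\hat x_{ti}$ is therefore obtained by moving $x_{ti}+\sigma_tG_{ti}$ toward that segment by $b_t$, stopping on arrival. Outside $V$ this is soft thresholding. On $V\setminus S_t$ it gives $|h_i|\le\sigma_t|G_{ti}|$. On the support it gives
$$-\sigma_t|G_{ti}|\le D_{ti}\le b_t-\sigma_tx_{ti}G_{ti}\qquad(i\in S_t),\tag{11}$$
$$D_{ti}\le\max\{D_{t-1,i},\ \sigma_t|G_{ti}|\}\qquad(i\in S_t\cap S_{t-1}).\tag{12}$$

*The value of $b_t$.* Let $d$ count the entries of $\hat x_t$ that differ from all their priors. By Proposition VI.1, with high probability,
$$d\le m,\qquad \big|\sqrt{\lambda/b_t}-\sqrt{m-d}\,\big|\le\sqrt k .$$
Since $\sqrt{k/m}=o(1/\theta)$, this gives $b_t\ge\theta\sigma_*$. If $b_t\ge\theta\sigma_t$, then (G1) gives $d\le8s=o(m)$, and so $b_t=(1+o(1))\theta\sigma_*$. In every case,
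$$\theta\sigma_*\le b_t\le(1+o(1))\,\theta\max\{\sigma_t,\sigma_*\}.\tag{13}$$
Also $b_t\ge\theta_1\sigma_t$, since otherwise (G1) would give $d\ge2m-7s>m$. By (G1) and (G2),
$$\sum_{i\notin S_t}h_i^2=O(s)\,\sigma_t^2 .\tag{14}$$

*The support.* If $\sigma_t\le\sigma_*$, a nonzero outside $S_t$ requires $|G_{ti}|>\theta$ or $G_{ti}z_i>0$. Hence $\|\hat x_t\|_0\le s+s+4s$. It remains to exclude $\sigma_t>\sigma_*$.

### 4) Upper Bound Derivation

Suppose that $\sigma_t>\sigma_*$. Put $v=t-1$ and $\rho_0=\nu$. Apply (11) to the $k$ entering indices, (11) and (12) to the rest of $S_t$, and (14) elsewhere. This gives
$$\rho_t^2\le\rho_v^2+O(k\theta^2+s)\sigma_t^2=\rho_v^2+o(\rho_t^2).$$
Consequently,
$$\rho_v^2\ge(1-o(1))\rho_*^2 .\tag{15}$$

We first show that the error was this large throughout the preceding $w$ frames. By (11), (13), (14) and (G1), the entries outside $S_v$, together with any $o(s)$ entries of $S_v$, contribute only $o(\rho_*^2)$ to $\rho_v^2$. Since $kw=o(s)$ and $\rho_*^2\ge(1+\delta)\nu^2$, (15) forces $v\ge w$.

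Put $\Delta=\theta-\zeta$. The condition $\alpha\le1/4$ gives $\zeta+\eta\le(1+o(1))\Delta$. Fix $u\in(v-w,v]$. All but $o(s)$ indices of $S_v$ are on throughout $(v-w,v]$ and are quiet at both $u$ and $v$. They are clean because $\rho_*\to0$. For these indices, (8) and (13) give $D_{ui},D_{vi}\ge(\Delta-\eta)\sigma_*$. Then (12) gives
$$0\le D_{vi}\le\max\{D_{ui},(\zeta+\eta)\sigma_*\}\le(1+o(1))D_{ui}.$$
Thus $\rho_v^2\le\rho_u^2+o(\rho_*^2)$. By (15), $\sigma_u\ge(1-o(1))\sigma_*$ for every $u\in(v-w,v]$.

Fluctuations of this size reduce the deficits. By (G3) and (G4), all but $o(s)$ indices of $S_v$ are on throughout the window, are quiet at $v$, and have $x_{vi}G_{ui}\ge\zeta-\eta$ at some time $u$ in the window. At that time, (11) and (13) give $D_{ui}\le(1+o(1))\Delta\sigma_*$. By (12), a bound of the same form persists until time $v$, and $D_{vi}\ge0$ by (8). Hence
$$\rho_v^2\le\nu^2+m_1\sigma_*^2+o(\rho_*^2)=\Big(1-\frac{\delta(\gamma-1)}{(1+\delta)\gamma}+o(1)\Big)\rho_*^2 .$$
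This contradicts (15) and completes the induction.

Finally, let $\alpha=0$ and $J=0$, so that $m_1=(1+o(1))s\theta^2$. Regularity, (11), (14) and the upper bound in (13) follow as above with $z=0$. If $\sigma_t>\sigma_*$, they give
$$(1-o(1))m\sigma_t^2\le\nu^2+(1+o(1))m_1\sigma_t^2,$$
contrary to the definition of $\sigma_*$. So (5) holds here too. $\blacksquare$

## IV. Evaluation for the CORPCA Weights

For a fixed $\epsilon>0$, the weights of [1], [2] are $\omega_{ji}=\lambda\beta_jw_{ji}$, where
$$w_{ji}(x)=\frac{n(|x_i-z_{ji}|+\epsilon)^{-1}}{\sum_l(|x_l-z_{jl}|+\epsilon)^{-1}},\qquad \beta_j(x)=\frac{(N_j+\epsilon)^{-1}}{\sum_l(N_l+\epsilon)^{-1}},\qquad N_j=\sum_iw_{ji}|x_i-z_{ji}| .$$
Put $c_\epsilon=\epsilon/(1+\epsilon)$, and assume $\sqrt\alpha<c_\epsilon$.

### 1) Oracle Weights

Evaluate these formulas at $x=x_t$ and at the true past frames. All differences then lie in $\{0,\pm1\}$, so the weights are $(c_\epsilon,R)$-admissible for every $R$.

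For $t>\ell$, let $s_j=\|x_t-z_j\|_0$, so that $s_1=2k$. Then $N_j=(1+o(1))c_\epsilon s_j$, and hence $\sum_j\beta_js_j\le(2+o(1))(J+1)k$. For fixed $J$, the bound of [1] with exact priors is therefore at most
$$(4+o(1))\,c_\epsilon^2(J+1)\,k\log(n/k).$$
By Theorem III.1, the noisy recursion needs $(1-o(1))m_{c_\epsilon}$ measurements. For $\alpha=0$ this is $(2-o(1))c_\epsilon^2s\log(n/s)$. Its ratio to the bound above is asymptotically at least $\ell/(2J+2)$.

The same number already suffices with oracle weights and $J=0$. Indeed, the last paragraph of the proof applies with weight $c_\epsilon\lambda$ on $S_t$, weight $\lambda$ elsewhere, and $m_{c_\epsilon}$ in place of $m_1$. So for $\alpha=0$, all of the saving that survives feedback comes from the entrywise weights.

### 2) Adaptive Weights

Now let the weights depend on the solution and on the actual priors, as they do at any limit of the inner iteration of [1]. Take $R=n^{-4}$, and suppose that the earlier errors are below $R$. On the ball of radius $R$ about $x_t$ we have $|x_i-z_{ji}|\le1+2R$.

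Each $\log w_{ji}$ is $(2/\epsilon)$-Lipschitz. Also $\partial N_j/\partial|x_i-z_{ji}|=w_{ji}^2=O(1)$, so each $\log\omega_{ji}$ is $O(\sqrt n)$-Lipschitz on the ball. Let $\Lambda_t$ be the supremum of $\sum_j\omega_{ji}$ over $i$ and over the ball. The Lipschitz constant in (3) is then $O(n\Lambda_t)$, below the permitted $n^2\Lambda_t/2$.

At each point, the ratio of any two sums $\sum_j\omega_{ji}$ is at least $\epsilon/(1+2R+\epsilon)$. Over the ball, each sum varies by a factor $1+o(1)$. The weights are thus $(c,n^{-4})$-admissible for every fixed $c<c_\epsilon$.

It follows that if $\limsup m/m_{c_\epsilon}<1$, every sequence of fixed points amplifies the noise exponentially until the error reaches $n^{-4}$. Since (1) allows $\nu$ to be any negative power of $n$, no error bound of the form $n^{O(1)}\nu$ holds uniformly in $\nu$ and $t$.

## V. Conclusion

For scalar weights and lifetimes up to $(n/s)^{1/4}$, the noise threshold of recursive $n$-$\ell_1$ minimization is $2s(\sqrt{\log(n/s)}-\sqrt{\log\ell})^2$. In this range, one past frame saves at most a factor of four over $\ell_1$ minimization, and further past frames add nothing to leading order.

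The result has three limits. For longer lifetimes we prove only the lower bound. For solution-dependent weights we follow the error only up to $n^{-4}$. We do not treat a single matrix reused for all frames, which is how [1] writes its model, or priors that are modified before they are fed back.

## VI. Appendix

### A. Supporting Results

*Kac–Rice formula* (cf. [13, Ch. 6]). Let $F(p)=M(p)X+f(p)\in\mathbb R^N$ for $p$ in an open subset of $\mathbb R^N$. Here $X$ is a standard Gaussian vector, $M$ and $f$ are locally Lipschitz, and each $M(p)$ is surjective. For Borel $\psi\ge0$,
$$\mathbb E\sum_{F(p)=0}\psi(p)=\int\psi(p)\,\mathbb E\big[|\det F'(p)|\ \big|\ F(p)=0\big]\,\mathrm{dens}_{F(p)}(0)\,dp .$$
This is the area formula for the projection of the set $\{(X,p):F(p)=0\}$ onto $X$.

*Wishart determinants.* Let $W$ be a $j\times j$ Wishart matrix with $m-1$ degrees of freedom and covariance $\Sigma\preceq I$, where $j\le m$. For a fixed vector $f$,
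$$\mathbb E\det(W+ff^{\mathrm T})=\frac{(m-1)!}{(m-j)!}\big[(m-j)\det\Sigma+f^{\mathrm T}\mathrm{adj}(\Sigma)f\big]\le\frac{(m-1)!}{(m-j)!}\,(m+\|f\|^2).\tag{16}$$
This follows from $\det(W+ff^{\mathrm T})=\det W+f^{\mathrm T}\mathrm{adj}(W)f$ and the expected minors of $W$.

*Poisson weights.* Let $\pi_\kappa(i)=e^{-\kappa}\kappa^i/i!$ for $i\ge0$, and $\pi_\kappa(i)=0$ for $i<0$. The inequalities $i!\ge(i/e)^i$ and $\log x\le2(\sqrt x-1)$ give, for $i\ge0$,
$$\pi_\kappa(i)\le e^{-(\sqrt\kappa-\sqrt i)^2}.\tag{17}$$

### B. Bound on the Density

**Proposition VI.1.** *Assume (1) and $\nu\le R\le n$, and let $K=(n/\nu)^4$. For large $n$, conditionally on the past, every Borel set $E\subset\mathbb R^n$ satisfies*
$$\Pr(\text{frame }t\text{ is regular},\ G_t\in E)\le K\Pr(g\in E).$$
*Suppose also that the weights are constant, and let $d$ count the entries of $\hat x_t$ that differ from all their priors. The probability that frame $t$ is regular and either $d>m$ or $|\sqrt{\tau_t/\sigma_t}-\sqrt{m-d}|>\sqrt k$ is at most $Ke^{-k}$.*

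*Proof.* Drop the index $t$. Put $\kappa=\tau/\sigma$ and $H=\Lambda/(2n^2R)$, or $H=0$ for constant weights. Regularity gives $\sigma\le\rho\le2R$, so $H/\kappa\le1/n$. We bound each probability by the expected number of solutions with the stated properties.

*Cells.* Let $\mathcal M$ be the set of pairs $(h,a)$ with $\|h\|<R$ that satisfy (6). Split $\mathcal M$ into finitely many cells, according to whether each $x_i+h_i$ equals a given prior or lies in a given open interval cut out by the priors. Let $A$ be the set of indices of the second kind, so that $d=|A|$. A cell is parametrized by $p=(h_A,a_{A^c})\in\mathbb R^n$. On it, $h_{A^c}$ is constant, and by (3), $a_A$ is an $H$-Lipschitz function of $h_A$.

Write $\tilde\Phi=[\Phi\ \ \xi]$ and $\tilde h=(h,-\nu)$, so that $\|\tilde h\|=\rho$. The solutions in a cell are the zeros of
$$F(p,r)=\big(\tilde\Phi\tilde h+r,\ \Phi^{\mathrm T}r-a\big).$$
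For $r\ne0$ this map is affine and surjective in $\tilde\Phi$, so the Kac–Rice formula applies.

*Density at zero.* We have $\tilde\Phi\tilde h\sim\mathcal N(0,\rho^2I_m)$. Given $\tilde\Phi\tilde h=-r$, the vector $\tilde\Phi^{\mathrm T}r$ lies in the hyperplane $\langle\cdot,\tilde h\rangle=-\tau^2$. There it is Gaussian with mean $-\tau^2\tilde h/\rho^2$ and variance $\tau^2$ in each direction.

Let $\tilde a$ be the point of this hyperplane whose first $n$ coordinates are $a$. Projection onto those coordinates multiplies densities by $\rho/\nu$. Hence
$$\mathrm{dens}_F(0)=(2\pi\rho^2)^{-m/2}(2\pi\tau^2)^{-n/2}\,\frac\rho\nu\,e^{-\|\tilde a\|^2/(2\tau^2)}.\tag{18}$$

*Determinant.* Block elimination and Weyl's inequality for singular values give
$$|\det F'|=\Big|\det\Big(\Phi_A^{\mathrm T}\Phi_A+\frac{\partial a_A}{\partial h_A}\Big)\Big|\le\det(\Phi_A^{\mathrm T}\Phi_A+HI).$$
Given $F=0$, the matrix $\tilde\Phi$ has the law of $r\tilde a^{\mathrm T}/\tau^2+P_r^\perp\Psi P_{\tilde h}^\perp$. Here $\Psi$ is standard Gaussian and $P^\perp$ projects onto an orthogonal complement. So $\Phi^{\mathrm T}\Phi$ is $aa^{\mathrm T}/\tau^2$ plus a Wishart matrix with $m-1$ degrees of freedom and covariance at most $I$.

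Expand the determinant in principal minors, and use (16) with $m+\|a\|^2/\tau^2\le10n$. This gives
$$\mathbb E\big[|\det F'|\ \big|\ F=0\big]\le10n\,(m-1)!\sum_{j\le\min(d,m)}\binom dj\frac{H^{d-j}}{(m-j)!}.\tag{19}$$

*Completing the square.* Let $C_m=2^{1-m/2}/\Gamma(m/2)$. The duplication formula gives $C_m^2(m-1)!\le\sqrt m$. Integrating over the direction of $r$ turns $(2\pi\rho^2)^{-m/2}dr$ into $C_m\rho^{-m}\tau^{m-1}d\tau$. The variable $\sigma=\rho/\chi$ has density $C_m\rho^m\sigma^{-m-1}e^{-\rho^2/(2\sigma^2)}$. Since $\langle\tilde a,\tilde h\rangle=-\tau^2$,
$$\frac{\rho^2}{\sigma^2}+\frac{\|\tilde a\|^2}{\tau^2}=\Big\|\frac{\tilde h}\sigma+\frac{\tilde a}\tau\Big\|^2+2\kappa\ \ge\ \|G\|^2+2\kappa .$$
Let $\varphi$ be the density of $g$. Combining these facts with (18) and (19), the intensity of regular solutions with respect to $dp\,d\sigma\,d\tau/(\sigma\tau)$ is at most
$$10n\sqrt m\,\frac\rho\nu\ \varphi(G)\,\sigma^{-d}\tau^{d-n}\sum_{j=0}^d\binom dj\Big(\frac H\kappa\Big)^{d-j}\pi_\kappa(m-j).\tag{20}$$
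The sum is at most $(1+1/n)^n\le e$.

*Summing over cells.* Fix $\sigma$ and $\tau$ with $H/\kappa\le1/n$. Monotonicity of subdifferentials and (3) give
$$\langle a-a',h-h'\rangle\ge-H\|h-h'\|^2\quad\text{on }\mathcal M .$$
As $H<\kappa$, the map $(h,a)\mapsto G$ is injective on all of $\mathcal M$. This is Minty's parametrization [14]. Its Jacobian on a cell is at least
$$(1-1/n)^d\sigma^{-d}\tau^{d-n}\ge\sigma^{-d}\tau^{d-n}/4 .$$
Integrating (20) over $\{p:G\in E\}$ and summing over all cells therefore gives at most $40e\,n^{3/2}(2n/\nu)\Pr(g\in E)$.

Regularity confines $\sigma$ to $[\nu/n,2n]$ and $\tau$ to $[\Lambda/n,2\Lambda]$. The remaining integral thus contributes a factor of at most $\log(2n^2/\nu)\log(2n)$. The total factor is at most $K$ for large $n$, which proves the first claim.

For constant weights, the sum in (20) equals $\pi_\kappa(m-d)$. By (17), it is at most $e^{-k}$ on the event in the second claim. Taking $E=\mathbb R^n$ proves that claim. $\blacksquare$

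## References

[1] H. V. Luong, N. Deligiannis, J. Seiler, S. Forchhammer, and A. Kaup, "Incorporating prior information in compressive online robust principal component analysis," arXiv:1701.06852.

[2] H. V. Luong, J. Seiler, A. Kaup, and S. Forchhammer, "Sparse signal reconstruction with multiple side information using adaptive weights for multiview sources," arXiv:1605.06776.

[3] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Strategies, geometry, and bounds," *IEEE Trans. Inf. Theory*, 2017.

[4] J. F. C. Mota, N. Deligiannis, A. C. Sankaranarayanan, V. Cevher, and M. R. D. Rodrigues, "Adaptive-rate sparse signal reconstruction with application in compressive background subtraction," arXiv:1503.03231.

[5] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS based sparse signal sequence recovery," arXiv:1305.0842.

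[6] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," arXiv:1602.04518.

[7] A. Charles, A. Balavoine, and C. Rozell, "Dynamic filtering of time-varying sparse signals via $\ell_1$ minimization," arXiv:1507.06145.

[8] D. L. Donoho, A. Maleki, and A. Montanari, "The noise-sensitivity phase transition in compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[9] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," arXiv:1811.01212.

[10] P. C. Bellec and C.-H. Zhang, "De-biasing convex regularized estimators and interval estimation in linear models," arXiv:1912.11943.

[11] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv:2502.01953.

[12] K. Ewald and U. Schneider, "On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions," arXiv:1708.09608.

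[13] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.
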